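# A RANDOMIZED INNER/OUTER ITERATION FOR PAGERANK WHOSE COST PER ADDITIONAL DIGIT IS INDEPENDENT OF THE DAMPING FACTOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for the PageRank vector of an arbitrary weighted directed graph with $m$ pages and links. For any damping factor $\alpha<1$, it reaches 1-norm error $\tau$ in an expected
$$O\Big(m\log\frac1\tau+m\log^{c_0}\frac{2}{1-\alpha}\Big)$$
operations of exact real arithmetic. The exponent $c_0$ and the implied constant are absolute. Thus the damping factor affects only an additive term, each further digit costs a bounded number of operations per link, and no logarithm of the graph size appears. The algorithm combines inner/outer iterations with a randomized multilevel cycle. It also applies to strictly column diagonally dominant systems and to Markov chains with a known bound on the mixing time. The constants are large, and the result is theoretical.

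**Key words.** PageRank, inner/outer iterations, damping factor, Schur complement, randomized preconditioning

**AMS subject classifications.** 65F10, 65C40, 68W20

## 1. Introduction.

PageRank [18] is the stationary distribution of a surfer who follows a link with probability $\alpha$ and restarts otherwise. On a graph with $m$ pages and links, the power method reaches error $\tau$ in $O(m\log(1/\tau)/(1-\alpha))$ operations. Its work per link is bounded however large the graph is, but deteriorates as $\alpha$ approaches 1.

Gray, Greif and Lau [10] proposed to precondition the problem by another PageRank problem with a smaller damping factor; see also [9]. Their iteration keeps the low cost of a power step and saves many steps on Web matrices. In the worst case it cannot remove the factor $1/(1-\alpha)$, and neither can any polynomial method. On a long directed cycle with a single restart page, $k$ matrix-vector products reach only $k+1$ pages and miss about $\alpha^{k+1}$ of the mass.

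Solvers for directed Laplacians [8, 7, 6] replace this factor by a power of $\log(n/(1-\alpha))$, where $n$ is the number of pages. For Eulerian graphs with polynomially bounded weights, block elimination [20] and the sparsifiers of [12] give the bound $m\log^3n+n\log^6n$, up to powers of $\log\log n$ and the dependence on the accuracy. More recent sparsifiers appear in [3, 19]. For symmetric systems there are preconditioners of linear size [14] and a solver of cost $m(\log\log n)^{O(1)}\log(1/\tau)$ [13]. These total costs per link grow with $n$. For a given $\alpha$ and a large enough graph, they are worse than that of the power method.

In this paper we show that neither drawback is necessary. After a setup costing $m\log^{O(1)}(2/(1-\alpha))$ operations, every PageRank vector of the graph with that damping factor can be computed in expected $O(m\log(2/((1-\alpha)\tau)))$ operations. We know of no published bound for general directed graphs that is linear in $m$ and polylogarithmic in $1/(1-\alpha)$.

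Three ideas are involved.

* Sparse approximate Schur complements are built by repeatedly pairing incoming and outgoing arcs at random, without a separate sparsification step.
* Sampling at a rate independent of $n$ may fail in some parts of a large graph. A matrix martingale inequality confines the failures to a few directions, and a relaxation step keeps the right-hand side from concentrating there.
* The transfers between levels are carried out by fresh random walks. A multilevel cycle then costs $O(m)$, although the stored hierarchy is larger than that.

We borrow several tools. Scaling by a gradually improved PageRank vector goes back to [8, 1], and the relaxation step is the push operation of [4]. The pairing rule at a single vertex is that of [6]. We use it in a variant of repeated squaring [21, 7] and track resistances as in [15]. Our martingale potential comes from the barrier method [5, 2, 16]. We also use elimination of dominant subsets [14, 20], random estimation of resistances [22], and Monte Carlo residual correction [11].

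Section 2 states the problem and the main result. Section 3 describes the outer iterations. Section 4 constructs the Schur complements, and Section 5 analyzes the inner iteration and its cost. Section 6 contains concluding remarks.

## 2. The PageRank problem and the main result.

Let $P$ be a nonnegative $n\times n$ matrix with row sums at most 1, given by the lists of nonzeros in its rows. Let $c_i$ be one plus the number of nonzeros in row $i$. For $0<\alpha<1$ and $0\le\beta\le\alpha$, put
$$m=\sum_i c_i,\qquad T=\Big\lceil\frac4{1-\alpha}\Big\rceil,\qquad M_\beta=I-\beta P^T.$$
Then $M_\beta^{-1}\ge I$ entrywise and $\|M_\beta^{-1}\|_1\le1/(1-\beta)$.

Given a probability vector $v$, we treat dangling pages as usual, by passing to the stochastic matrix $P+(\mathbf 1-P\mathbf 1)v^T$. The PageRank vector is then $M_\alpha^{-1}v$, normalized to have sum 1.

We count exact real operations, including comparisons, square roots, rounding to an integer, memory accesses and uniform random draws. The integers that occur have $O(\log m)+\log^{O(1)}T$ bits.

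**THEOREM 2.1.** *There are an absolute constant $c_0$ and a randomized algorithm with the following properties.*

(a) *Given $P$ and $\alpha$, a setup of cost $O(m\log^{c_0}T)$ succeeds with probability at least $1/2$. After a successful setup, for every $b\in\mathbb R^n$ and $0<\tau<1$, the algorithm finds $x$ with*
$$\|b-M_\alpha x\|_1\le\tau\|b\|_1 \tag{2.1}$$
*at expected cost $O(m\log(T/\tau))$.*

(b) *With restarts, it finds a vector satisfying (2.1) with probability 1, at expected total cost $O(m\log^{c_0}T+m\log(1/\tau))$.*

**COROLLARY 2.2.** *The following can be computed at the expected cost in Theorem 2.1(b).*

(i) *The PageRank vector for any $v$, to 1-norm error $\tau$.*

(ii) *A solution of $(I-B)x=b$ with relative 1-norm residual $\tau$, for any real $B$ with $\|B\|_1\le\alpha$. Here $m=n+\mathrm{nnz}(B)$.*

(iii) *The stationary distribution $\pi$ of a stochastic matrix $P$, to 1-norm error $\tau$, given an integer $t\ge2$ such that $\|(P^T)^tz\|_1\le\frac12\|z\|_1$ whenever $\mathbf 1^Tz=0$. Here $T=32t^2$.*

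*Proof.* For (i), solve with $b=v$ and tolerance $\tau/T$, and normalize in the 1-norm. This suffices because $\|M_\alpha^{-1}v\|_1\ge1$.

For (ii), split $B=B_+-B_-$ into positive and negative parts. Take $\alpha P^T=\begin{pmatrix}B_+&B_-\\B_-&B_+\end{pmatrix}$ and right-hand side $(b,0)$, and subtract the second half of the solution from the first.

For (iii), let $1-\alpha=1/(8t^2)$ and $R=(1-\alpha)M_\alpha^{-1}$. Then $R\pi=\pi$, and the Neumann series gives $\|Rz\|_1\le\|z\|_1/(4t)$ when $\mathbf 1^Tz=0$. Given $x$ with sum 1, evaluate
$$Rx=x+M_\alpha^{-1}\alpha(P^Tx-x)$$
with tolerance $1/(128t^3)$. The error of this evaluation is at most $\|x-\pi\|_1/(8t)$. It at most doubles when we adjust one entry to restore the sum. Each such step divides $\|x-\pi\|_1$ by at least $2t$, at expected cost $O(m\log t)$. All steps share one setup. We restart if the run exceeds a large constant times the stated cost. □

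## 3. An inner/outer method.

The inner solver works with matrices that are diagonally dominant by rows and by columns. We describe them as graphs.

A *network* on a finite set $V$ is a loopless directed multigraph on $V\cup\{0\}$ with positive arc weights $w_a$, in which the incoming and outgoing weights agree at every vertex. Their common value at $v$ is the degree $d_v$, and $D=\mathrm{diag}(d_v)_{v\in V}$. The *matrix* of the network is $D-W$, where $W_{uv}$ is the total weight from $u$ to $v$, for $u,v\in V$.

Let $N\ge2$ be an integer. An *$(m,N)$-network* has at most $m$ arcs, with integer weights at most $N$. In addition, for each $v\in V$, the arcs $v\to0$ have total weight at least $d_v/N>0$, and so do the arcs $0\to v$.

The following result is proved in Sections 4 and 5.

**THEOREM 3.1.** *Let $S$ be the matrix of an $(m,N)$-network. A randomized setup of expected cost $O(m\log^{O(1)}N)$ succeeds with probability at least $1-1/N$. After a successful setup, given any $f$ with $|f_v|\le d_v$, one can compute at expected cost $O(m\log N)$ a random vector $\tilde y$ such that*
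$$\mathbb E\sum_v d_v\,|\tilde y_v-(S^{-1}f)_v|\le m/N .$$

### 3.1. Solving with a given scaling.

Theorem 3.1 needs a right-hand side that is spread out. This is inexpensive to arrange.

**PROPOSITION 3.2.** *If $\|r\|_1\le m/T$, then $O(m)$ operations give $z$ with $|r-M_\beta z|\le c$ entrywise.*

*Proof.* Start with $z=0$. Keep a list of the indices at which the residual satisfies $|r_i|>c_i$. For such an index, add $r_i$ to $z_i$ and update the residual. This costs $O(c_i)$ and lowers $\|r\|_1$ by at least $(1-\beta)|r_i|\ge c_i/T$. □

Call $s$ a *scaling for $\beta$* if $c\le M_\beta s\le3c$. Then $s\ge c$ and $\|s\|_1\le Tm$.

**PROPOSITION 3.3.** *A scaling for $\beta$ yields, at cost $O(m)$, a $(3m,N)$-network with $T^4\le N=O(T^4)$. After a successful setup for this network, any system with matrix $M_\beta$ can be solved to relative 1-norm residual $\tau$ at expected cost $O(m\log(T/\tau))$.*

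*Proof.* Let $K=6T^3$ and $N=2(K+2)T$. With rounding taken entrywise, define
$$S=\mathrm{diag}\big(\lceil(K+1)s\rceil\big)-\lfloor K\beta P^T\mathrm{diag}(s)\rfloor=KM_\beta\,\mathrm{diag}(s)+\Delta .$$
We have $\Delta\ge\mathrm{diag}(s)$, and the entries of $\Delta$ sum to at most $\|s\|_1+m\le2Tm$. Hence $S\mathbf 1\ge Kc+s$ and $S^T\mathbf 1\ge s$.

Use these row and column sums as the weights of the arcs to and from $0$. Then $S$ is the matrix of a network with $s_i\le d_i\le(K+2)s_i$. It has at most $2m$ arcs, of total weight at most $Nm$. Cutting heavy arcs into parallel pieces of weight at most $N$ gives a $(3m,N)$-network.

It suffices to divide any nonzero residual by $T$ at expected cost $O(m\log T)$. Scale the residual to have norm $m/T$, and apply Proposition 3.2. This leaves a residual $r$ with $|r|\le c$. Since $|Kr|\le S\mathbf 1\le d$, the vector $y=S^{-1}Kr$ satisfies $|y|\le\mathbf 1$, and Theorem 3.1 gives an approximation $\tilde y$. The correction $\mathrm{diag}(s)\tilde y$ leaves the residual
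$$K^{-1}\Delta y+M_\beta\,\mathrm{diag}(s)(y-\tilde y).$$
Its expected 1-norm is at most $2Tm/K+6m/N\le m/(2T^2)$. With probability at least $1/2$ the norm is therefore at most $m/T^2$. We check this, and draw $\tilde y$ again if it fails. □

### 3.2. Convergence of the outer iterations.

A scaling is itself an approximate PageRank vector. We compute it by the outer iteration of [10], raising the damping factor in stages.

**ALGORITHM 1** (outer iterations)

1. Set $\beta=0$ and $s=c$.
2. Run the setup of Proposition 3.3 for $\beta$ and $s$. Stop if $\beta=\alpha$.
3. Set $\beta'=\min\{\alpha,(1+\beta)/2\}$ and $x=0$.
4. While $r=2c-M_{\beta'}x$ has $\|r\|_1>m/T$, find $z$ with $\|r-M_\beta z\|_1\le\frac16\|r\|_1$ and set $x\leftarrow x+z$.
5. Correct $x$ by Proposition 3.2, so that $|2c-M_{\beta'}x|\le c$.
6. Set $s=x$ and $\beta=\beta'$, and return to line 2.

*Proof of Theorem 2.1.* In line 4 we have $\|z\|_1\le\frac76\|r\|_1/(1-\beta)$. The new residual is $r-M_\beta z+(\beta'-\beta)P^Tz$, so its norm is at most
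$$\Big(\frac16+\frac76\cdot\frac{\beta'-\beta}{1-\beta}\Big)\|r\|_1\le\frac34\|r\|_1 .$$
Thus line 4 takes $O(\log T)$ solves, and line 5 produces a scaling for $\beta'$.

Line 2 is executed at most $1+\log_2T$ times. All its setups therefore succeed with probability at least $3/4$. The expected cost up to termination or the first unsuccessful setup is $O(m\log^{c_0}T)$. We abort at four times this bound, and the probability of success is still at least $1/2$. Part (a) now follows from Proposition 3.3 with $\beta=\alpha$.

For (b), restart whenever the work exceeds a large constant times the stated bound. Each run succeeds with probability at least $1/4$, and (2.1) is checked before returning. □

## 4. Sparse Schur complements.

From now on $S$ is the matrix of an $(m,N)$-network on $V$. Note that $|V|\le m$ and $\sum_v d_v\le Nm$.

### 4.1. Notation and basic estimates.

We allow the entries of vectors to lie in a real Hilbert space, and write
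$$\langle y,Ax\rangle=\sum_{u,v}A_{uv}\langle y_u,x_v\rangle,\qquad\|x\|_D^2=\langle x,Dx\rangle,\qquad|x|_\infty=\max_v\|x_v\|.$$
In Section 5 the vectors will be random, so that $\langle y,Ax\rangle=\mathbb E\,y^TAx$ and $|x|_\infty^2=\max_v\mathbb Ex_v^2$. Inequalities between real quadratic forms carry over by expansion in an orthonormal basis.

Let $\mathbf 1_v$ be the $v$th unit vector, with $\mathbf 1_0=0$. All vectors are taken to vanish at $0$. For an arc $a$ from $u$ to $v$, put $b_a=\mathbf 1_u-\mathbf 1_v$. The matrix $L$ of any network, with its degree matrix $D$, satisfies
$$\langle x,Lx\rangle=\tfrac12\sum_aw_a\|b_a^Tx\|^2\le2\|x\|_D^2,\qquad\|D^{-1}Lx\|_D^2\le2\langle x,Lx\rangle. \tag{4.1}$$
The second inequality is Cauchy–Schwarz at each vertex of positive degree. Reversing the arcs gives the same facts for $L^T$. For $S$, the arcs at $0$ also give
$$\langle x,Sx\rangle\ge\|x\|_D^2/N,\qquad S^{-1}\ge0,\qquad S^{-1}d\le N\mathbf 1. \tag{4.2}$$

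For $C\subseteq V$, let $S_C$ be the Schur complement of $S$ onto $C$, so that $S_C^{-1}=(S^{-1})_{CC}$. A vector $x$ on $C$ has a *harmonic extension* $\bar x$, with $S\bar x=0$ off $C$. It also has a *coharmonic extension* $\hat x$, with $S^T\hat x=0$ off $C$. The entries of both are convex combinations of the values of $x$ on $C\cup\{0\}$. For all $z$,
$$\langle z,S\bar x\rangle=\langle z_C,S_Cx\rangle,\qquad\langle\hat x,Sz\rangle=\langle x,S_Cz_C\rangle. \tag{4.3}$$
In particular, the form $\mathcal E_C(x)=\langle x_C,S_Cx_C\rangle$ is nonnegative.

For $u,v\in V\cup\{0\}$ and $b=\mathbf 1_u-\mathbf 1_v$, define the *resistance* $\rho(u,v)=b^TS^{-1}b$. We write $\rho_a$ for the resistance between the ends of an arc $a$. Resistances always refer to $S$, even for arcs of other networks.

**PROPOSITION 4.1.** *For $b$ as above and every $C$, we have $\mathcal E_C(S^{-1}b)\le\rho(u,v)$. The resistance obeys the triangle inequality. Moreover, $\rho_a\le2/w_a$ for the arcs of the original network, $\rho(v,0)\le\min\{2,N/d_v\}$, and $\rho\le4$.*

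*Proof.* Let $\phi=S^{-1}b$, so that $\rho(u,v)=\phi_u-\phi_v=\phi^TS\phi$. At every vertex other than $u$ and $v$, the value of $\phi$ is the weighted mean over its out-neighbors. This includes the vertex $0$, because the network is balanced. The network is strongly connected, so all values of $\phi$ lie in $[\phi_v,\phi_u]$.

By (4.3), $\mathcal E_C(\phi)=\hat\phi_u-\hat\phi_v\le\rho(u,v)$, where $\hat\phi$ extends $\phi_C$. The vector $\phi$ for the pair $(u,u')$ is the sum of those for $(u,v)$ and $(v,u')$, which gives the triangle inequality. The other bounds follow by inserting $\phi$ in (4.1) and (4.2), since each vertex is joined to $0$ by an arc of weight at least 1. □

### 4.2. A martingale inequality.

Matrix concentration inequalities normally lose a logarithm of the dimension. The next one adds a few rank-one terms to the bound instead. These terms appear only in the analysis.

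**PROPOSITION 4.2.** *Let $Q$ be positive semidefinite of order $n$. Let $\mathcal G$ be a finite set of vectors with $gg^T\preceq Q$ for all $g\in\mathcal G$. Let $p\ge2$ be an integer, $0<\delta\le1/2$, and $\sigma\le\delta^2/(16p)$. On a finite probability space, let $(u_t,v_t)$ be a finite adapted sequence of pairs of vectors in $\sqrt\sigma\,\mathrm{conv}(\pm\mathcal G)$, such that $u_tv_t^T$ has conditional mean zero.*

*Then there is a random list $g_1,\dots,g_\nu\in\mathcal G$ with $\mathbb E\nu\le3^{-p}n$ such that, for all $x$,*
$$\sum_t(u_t^Tx)(v_t^Tx)\le\delta\Big(x^TQx+\sum_t\big[(u_t^Tx)^2+(v_t^Tx)^2\big]+\sum_{i=1}^\nu(g_i^Tx)^2\Big).$$

*Proof.* Restrict to the range of $Q$ and change variables, so that $Q=I$ and $\|g\|_2\le1$. We maintain a matrix $M\succ0$, initially $I$, with $g^TM^{-1}g\le4$ for all $g\in\mathcal G$. At step $t$, put $Y=(u_tv_t^T+v_tu_t^T)/2$ and replace $M$ by
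$$M'=M+u_tu_t^T+v_tv_t^T-Y/\delta .$$
Then, as long as some $g$ violates the invariant, add $gg^T$ to the matrix and append $g$ to the list. We follow the potential $\mathrm{tr}\,M^{-p}$.

Let $U=M^{-1/2}[u_t\ v_t]$, so that $\|U\|_2^2\le8\sigma$. The matrix $Z=M^{-1/2}(M'-M)M^{-1/2}$ equals $UKU^T$ with $\|K\|_2\le1/\delta$. Hence $\|Z\|_2\le1/(4p)$ and $Z^2\preceq UU^T/(2p)$. In particular $M'\succ0$, and Taylor's theorem gives
$$(I+Z)^{-p}\preceq I-pZ+2p^2Z^2\preceq I+(p/\delta)M^{-1/2}YM^{-1/2}.$$
The Lieb–Thirring inequality [17] states that $\mathrm{tr}(A^{1/2}BA^{1/2})^p\le\mathrm{tr}(A^pB^p)$ for $A,B\succeq0$. Therefore
$$\mathrm{tr}\,M'^{-p}\le\mathrm{tr}\,M^{-p}+(p/\delta)\,\mathrm{tr}(M^{-p-1}Y),$$
and the last term has conditional mean zero.

Now suppose that $s=g^TM^{-1}g>4$. By the Sherman–Morrison formula, $M^{-1}=A+hh^T$, where $A=(M+gg^T)^{-1}$ and
$$\|h\|_2^2=\frac{\|M^{-1}g\|_2^2}{1+s}\ge\frac{s^2}{1+s}>3 .$$
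Every mixed term in the expansion of $\mathrm{tr}(A+hh^T)^p$ is a product of nonnegative numbers $h^TA^ih$. Thus appending $g$ lowers the potential by at least $3^p$.

The potential starts at $n$ and stays nonnegative. So the list is finite and $3^p\,\mathbb E\nu\le n$. The claimed inequality follows from the positivity of the final $M$. □

### 4.3. Random pairing of arcs.

Fix $0<\eta<1$, and put
$$\omega=\sqrt{\eta m},\qquad\|x\|_C^2=\mathcal E_C(x)+\omega^2|x_C|_\infty^2 .$$
The second term will absorb the exceptional directions of Proposition 4.2.

**PROPOSITION 4.3.** *Let $C\subseteq V$, $0<\epsilon\le1/4$ and $\theta=\epsilon/(4N)$. At cost $m(\epsilon^{-1}\log(N/\eta))^{O(1)}$ one can construct a network on $C$, with matrix $\tilde S$, degrees $\tilde d_v$ and arc lengths $\ell_a$, such that (i) holds, and (ii) and (iii) hold together with probability at least $1-\eta$.*

(i) *We have $\tilde d_v\le2d_v$. The total weights from $v$ to $0$ and from $0$ to $v$ are each at least $\theta d_v$.*

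(ii) *We have $\rho_a\le2\ell_a$ for all arcs, and $\sum_aw_a\ell_a\le3m$.*

(iii) *For all $x,y$, we have $|\langle y,(\tilde S-S_C)x\rangle|\le\epsilon\|x\|_C\|y\|_C$.*

Give each original arc the length $\ell_a=1/w_a$. We apply $R$ rounds of Algorithm 2, with $R$ and $k$ chosen below. Within a round, degrees refer to the current network. A vertex is *active* if it lies in $V\setminus C$ and has positive degree.

**ALGORITHM 2** (one round of pairing)

1. For each arc let $r_a=\ell_a+\sum_v1/d_v$, summed over its ends $v\ne0$. Halve the arc repeatedly, into parallel arcs of the same length, until $w_ar_a\le1/k$.
2. Draw independent uniform signs $\xi_a$. Give $a$ to its head if $\xi_a=1$, and to its tail otherwise. Keep unchanged the arcs given to inactive vertices.
3. At each active $v$, sort the arcs given to $v$ into an incoming and an outgoing list. Pad each list to total weight $d_v$ with a loop of length zero, if needed.
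4. Until these two lists are empty, take a lightest item in their union, of weight $s$. Draw a partner from the other list with probability proportional to weight. Subtract $s$ from both weights and delete exhausted items. If the items are $u\to v$ and $v\to u'$ with $u\ne u'$, create an arc $u\to u'$ of weight $s$ whose length is the sum of their lengths.

*Proof of Proposition 4.3.* Let $R$ be the least integer with $(3/4)^RN\le\epsilon\eta^2/24$, and $p$ the least integer with $3^p\ge48RN/\eta^2$. Put
$$\epsilon_0=\frac\epsilon{16R},\qquad\delta=\frac{\epsilon_0}{48R^2},\qquad k=\frac{128p}{\delta^2}.$$
Let $L_i$ and $D_i$ be the matrix and the degree matrix after $i$ rounds, so that $L_0=S$. Pairing preserves the balance of the network, and degrees never increase.

*Step 1: lengths and cost.* The sum $\sum w_a\ell_a$ is initially at most $m$ and never increases. So $\sum w_ar_a\le3m$, and line 1 adds at most $6km$ arcs. Each step of line 4 deletes an item and creates at most one arc. Hence there are never more than $O(kRm)$ arcs.

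Since $\ell_a\le2^R$, the arc weights are dyadic numbers with $O(R^2+R\log(kN))$ bits. Store each list in a balanced tree with one node for each distinct weight and with subtree sums. The depth is at most proportional to this number of bits, which gives the cost bound.

Each $\ell_a$ is the sum of the reciprocal weights along a walk in the original network between the ends of $a$. Thus $\ell_a\ge1/N$ and $\rho_a\le2\ell_a$. Cauchy–Schwarz along a simple path contained in the walk gives
$$(b_a^Ty)^2\le2\ell_a\,y^TSy. \tag{4.4}$$

*Step 2: the error of a round.* Write $L=L_i$. Let $\Theta=\Theta_i$ be diagonal, with the reciprocal degrees at active vertices and zeros elsewhere. Pairing weight $s$ of an incoming item $a$ with an outgoing item $a'$ adds $s\,gh^T$ to $L$, where $g=b_a$ and $h=b_{a'}$. Loops have $b_a=0$.

Let $w$ be the current total weight of each list. Let $\bar g,\bar h$ be the weighted means of the vectors in the two lists before the step, and $\bar g',\bar h'$ the means after it. For $w>s$,
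$$s\,gh^T+(w-s)\bar g'\bar h'^T-w\,\bar g\bar h^T=\frac{sw}{w-s}(g-\bar g)(h-\bar h)^T. \tag{4.5}$$
In the last step $w=s$ and $s\,gh^T=w\,\bar g\bar h^T$. In the other steps $w\ge2s$, since $s$ is the least weight. The right side of (4.5) has conditional mean zero. Write it as $u_tv_t^T$, with the scalar factor divided equally, and let $X_3$ be the sum over all steps and vertices.

Summing (4.5) with $h$ replaced by $g$, and then with $g$ replaced by $h$, shows that
$$\sum_tu_tu_t^T\preceq\sum_aw_ab_ab_a^T,\qquad\sum_tv_tv_t^T\preceq\sum_aw_ab_ab_a^T. \tag{4.6}$$

Put
$$X_1=\sum_a\xi_aw_ab_a\mathbf 1_{\mathrm{head}(a)}^T,\qquad X_2=\sum_a\xi_aw_a\mathbf 1_{\mathrm{tail}(a)}b_a^T.$$
At the start of line 4, $w\bar g$ is column $v$ of $-(L-X_1)/2$, and $w\bar h^T$ is row $v$ of $(L-X_2)/2$. Summing (4.5) therefore gives
$$L_{i+1}=\bar L_i+E_i,\qquad\bar L_i=L-\tfrac14L\Theta L,$$
$$E_i=\tfrac14X_1\Theta(L-X_2)+\tfrac14L\Theta X_2+X_3. \tag{4.7}$$
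The network has no loops, so $E_i$ has mean zero. At an active vertex, $(\bar L_i)_{vv}\le\frac34L_{vv}$. By Markov's inequality, with probability at least $1-\eta/2$,
$$\sum_{v\in V\setminus C}(D_R)_{vv}\le\epsilon\omega^2/12. \tag{4.8}$$

*Step 3: consequences of accuracy.* Put $\|x\|_{(i)}^2=\langle x,L_ix\rangle+\omega^2|x|_\infty^2$. Call round $i$ *accurate* if
$$|\langle y,E_ix\rangle|\le\epsilon_0\|x\|_{(i)}\|y\|_{(i)}\quad\text{for all }x,y.$$
The matrices $B_i=I-\frac14\Theta L$ and $B_i^*=I-\frac14\Theta L^T$ are nonnegative, with row sums at most 1. They leave the entries in $C$ unchanged, and $\bar L_i=(B_i^*)^TL$. With $z=\Theta Lx$, (4.1) gives
$$\langle B_ix,LB_ix\rangle=\langle x,\bar L_ix\rangle-\tfrac14\|z\|_{D_i}^2+\tfrac1{16}\langle z,Lz\rangle\le\langle x,\bar L_ix\rangle.$$
The same bound holds for $B_i^*$. Also $\langle x,\bar L_ix\rangle\ge\frac12\langle x,Lx\rangle$ by (4.1). An accurate round therefore satisfies
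$$\|x\|_{(i)}\le2\|x\|_{(i+1)},\qquad\|B_ix\|_{(i)},\ \|B_i^*x\|_{(i)}\le(1+2\epsilon_0)\|x\|_{(i+1)}. \tag{4.9}$$
Note that $(1+2\epsilon_0)^R\le2$.

*Step 4: all rounds are accurate with high probability.* Suppose that the rounds before round $i$ are accurate. Define $Q$ by
$$x^TQx=\min_y\big\{2y^TSy+\|x-y\|_{D_i}^2\big\}.$$
By (4.4) and Cauchy–Schwarz, $b_ab_a^T\preceq r_aQ$.

To bound $Q$, put $y_i=x$ and $y_l=B_ly_{l+1}$ for $l<i$. By (4.9) and (4.1), both $\|y_l\|_{(l)}$ and $\|y_{l+1}-y_l\|_{D_l}$ are at most $2\|x\|_{(i)}$. Taking $y=y_0$ and using $D_i\preceq D_l$, we obtain
$$\langle x,Qx\rangle\le(8+4R^2)\|x\|_{(i)}^2. \tag{4.10}$$

Apply Proposition 4.2 to each of $X_1,X_2,X_3$, regarded as a quadratic form in the pair of vectors that it multiplies. The order is $2|V|\le2m$. For a side built from the vectors $b_a$, use the diagonal block $Q$ and put the vectors $b_a/\sqrt{r_a}$ in $\mathcal G$. For a side built from unit vectors, use the block $D_i$ and the vectors $\mathbf 1_v/\sqrt{r_a}$, where $v$ is an end of $a$.

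We may take $\sigma=8/k$. For $X_1$ and $X_2$, this follows from $w_ar_a\le1/k$, with $w_a$ divided equally between the factors. For $X_3$, it follows from $sw/(w-s)\le2s$ and from $sr_a\le1/k$ for every arc still in either list.

Since $r_a\ge1/N$, each $g\in\mathcal G$ satisfies $\|g^Tx\|^2\le4N|x|_\infty^2$. Except with probability at most $24N3^{-p}/\eta\le\eta/(2R)$, all three lists satisfy $4N\nu\le\omega^2$. In that case, rescaling the two vectors and using (4.6) shows that each bilinear form is bounded in absolute value by $2\delta$ times the geometric mean of two quantities, one for each side. For the two kinds of sides, they are respectively
$$\langle x,Qx\rangle+2\langle x,Lx\rangle+\omega^2|x|_\infty^2\qquad\text{and}\qquad2\|z\|_{D_i}^2+\omega^2|z|_\infty^2 .$$

The first is at most $16R^2\|x\|_{(i)}^2$, by (4.10). For $z=\Theta(L-X_2)x$, Cauchy–Schwarz gives $\|z\|_{D_i}^2\le8\langle x,Lx\rangle$, and also $|z|_\infty\le4|x|_\infty$. The second is then at most $16\|x\|_{(i)}^2$. Likewise, it is at most $16\|y\|_{(i)}^2$ for $z=\Theta L^Ty$. Now (4.7) gives
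$$|\langle y,E_ix\rangle|\le48\delta R^2\|x\|_{(i)}\|y\|_{(i)},$$
so round $i$ is accurate. With probability at least $1-\eta$, all rounds are accurate and (4.8) holds. We assume this from now on.

*Step 5: comparison with $S_C$.* Let $x$ be a vector on $C$, with harmonic extension $\bar x$. For any $z$ on $V$ and $i\le R$, put $z_i=z$ and $z_l=B_l^*z_{l+1}$. Then
$$\langle z_{l+1},L_{l+1}\bar x\rangle=\langle z_l,L_l\bar x\rangle+\langle z_{l+1},E_l\bar x\rangle .$$
The vector $z_0$ agrees with $z$ on $C$. Summing and using (4.3) and (4.9) gives
$$|\langle z,L_i\bar x\rangle-\langle z_C,S_Cx\rangle|\le\frac\epsilon4\|z\|_{(i)}\max_l\|\bar x\|_{(l)}.$$
Taking $z=\bar x$ shows that $\max_l\|\bar x\|_{(l)}^2\le2\|x\|_C^2$. Taking $z=\bar y$ and $i=R$ then gives
$$|\langle\bar y,L_R\bar x\rangle-\langle y,S_Cx\rangle|\le\tfrac\epsilon2\|x\|_C\|y\|_C .$$

To form the output, merge $V\setminus C$ into the vertex $0$, discard loops, and give the redirected arcs length 1. For each $v\in C$, add arcs $v\to0$ and $0\to v$ of weight $\theta d_v$ and length $N/d_v$, where $d_v$ is the original degree. Property (i) holds by construction. Property (ii) follows from Step 1, Proposition 4.1 and (4.8).

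The matrix is $\tilde S=(L_R)_{CC}+\theta D_{CC}$. By (4.8), the entries of $L_R$ outside its $CC$ block have absolute sum at most $\epsilon\omega^2/4$. Removing them changes $\langle\bar y,L_R\bar x\rangle$ by at most $\frac\epsilon4\|x\|_C\|y\|_C$. By (4.2) and (4.3), the term $\theta D_{CC}$ contributes at most the same amount. This proves (iii). □

## 5. The inner iteration.

### 5.1. A randomized multilevel cycle.

Put $J_0=\lceil192\ln N\rceil$ and $\epsilon=1/(20(J_0+1))$. The parameter $\eta$ is chosen in Section 5.3. Starting from $C_0=V$, we construct sets $F_j\subseteq C_j$ and put $C_{j+1}=C_j\setminus F_j$. At each level, Proposition 4.3 is applied to the *original* network and $C_j$. It gives a network $G_j$ with matrix $\tilde S_j$ and degree matrix $\tilde D_j$. We write $\tilde d_v$ for the degrees at the level under discussion.

If $|C_j|\le m/N^3$, set $J=j$ and $F_J=C_J$, and stop. Otherwise, at least half of the vertices of $C_j$ have $d_v\le2N^4$. Mark each of these independently with probability $1/8$. Let $F_j$ consist of the marked vertices whose weights in $G_j$ to and from marked vertices are each at most $\tilde d_v/2$.

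By Markov's inequality, a marked vertex is kept with probability at least $1/2$. Thus $\mathbb E|F_j|\ge|C_j|/32$. We repeat the marking until $|F_j|\ge|C_j|/64$, which takes $O(1)$ expected trials. It follows that $|C_j|\le(63/64)^jm$ and $J\le J_0$.

A *forward walk* from $v\in F_j$ follows outgoing arcs of $G_j$, chosen in proportion to their weights, until it leaves $F_j$. A *backward walk* follows incoming arcs in reverse. With alias tables [23], each step costs $O(1)$.

Let $\Gamma_j=2$ for $j<J$, and $\Gamma_J=2/\theta$. At each $v\in F_j$, the weights to and from $F_j$ are each at most $(1-1/\Gamma_j)\tilde d_v$. The length of either kind of walk is therefore dominated by a geometric variable of mean $\Gamma_j$. Summing a geometric series also gives, for either kind and every arc $a$,
$$\sum_{v\in F_j}\tilde d_v\,\mathbb E[\text{number of times the walk from }v\text{ uses }a]\le\Gamma_jw_a. \tag{5.1}$$

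The number of backward walks depends on estimates $\tilde\rho_a\in[0,4]$ of the resistances. We say that these have *deficit at most $\eta'$* if
$$\sum_{a\in G_j}w_a(\rho_a-\tilde\rho_a)_+\le\eta'm\qquad(j<J).$$
For $v\in F_j$ with $j<J$, let $\lambda_v(\tilde\rho)$ be $\tilde d_v$ times the expected sum of $\tilde\rho$ along the backward walk from $v$. Since $\tilde d_v\le4N^4$, this is found to within 1 by $O(\log N)$ Jacobi steps. So we can compute integers $\kappa_v\ge1$ with
$$\lambda_v(\tilde\rho)\le\kappa_v\le\lambda_v(\tilde\rho)+2.$$
Finally, put $k_j=10^4(j+1)^4\Gamma_j$.

**ALGORITHM 3** (one cycle, with right-hand side $f_0$)

1. For $j=0,\dots,J-1$, initialize $f_{j+1}$ as the restriction of $f_j$ to $C_{j+1}$. From each $v\in F_j$ run $k_j\kappa_v$ backward walks. Each walk that ends in $C_{j+1}$ adds $f_j(v)/(k_j\kappa_v)$ to $f_{j+1}$ at its endpoint.
2. For $j=J,\dots,0$, run $k_j$ forward walks from each $v\in F_j$. A walk $v_0,\dots,v_t$ scores $x(v_t)+\sum_{l<t}f_j(v_l)/\tilde d_{v_l}$, where $x(0)=0$. Set $x(v)$ to the mean score.
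3. Return $x$.

All walks are independent. To solve $Sy=f$, start from $y^{(0)}=0$. Obtain $y^{(q+1)}$ from $y^{(q)}$ by adding the output of a fresh cycle with $f_0=f-Sy^{(q)}$.

### 5.2. Convergence rate of the inner iterations.

In this subsection the hierarchy and the estimates are fixed. Norms include the expectation over the walks, as in Section 4.1.

**PROPOSITION 5.1.** *Suppose that every $G_j$ has properties (i)–(iii) of Proposition 4.3 and that the estimates have deficit at most $\eta'$. There is a number $\Lambda=\exp(O(\log^2N))\ge1$, depending only on $N$, such that whenever $|f_v|\le2d_v$,*
$$\|y^{(q)}-S^{-1}f\|_D\le4N^2\sqrt m\,\big(2^{-q}+\Lambda^q(\sqrt\eta+\sqrt{\eta'})\big). \tag{5.2}$$

*Proof.* Write $S_j=S_{C_j}$ and $\mathcal E_j=\mathcal E_{C_j}$. We use the norm
$$\|x\|_*^2=\max_j\mathcal E_j(x)+\omega^2|x|_\infty^2 .$$
Let $e$ be the error before a cycle, so that $f_0=Se$. Let $x$ be the output, $x_j$ its restriction to $C_j$, and $e'=e-x$ the new error. We will prove that
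$$|e'|_\infty\le\Lambda|e|_\infty,\qquad\|e'\|_*\le\tfrac12\|e\|_*+\Lambda\sqrt m(\sqrt\eta+\sqrt{\eta'})|e|_\infty. \tag{5.3}$$

Partition $\tilde S_j$ according to $F=F_j$ and $C=C_{j+1}$. The walks are unbiased estimators of the two steps of block elimination:
$$f_{j+1}=(f_j)_C-\tilde S_{CF}\tilde S_{FF}^{-1}(f_j)_F+\zeta_j,\qquad x_j=x_j'+\chi_j.$$
Here $x_j'$ equals $x_{j+1}$ on $C$ and satisfies $\tilde S_jx_j'=f_j$ on $F$. Each of $\zeta_j$ and $\chi_j$ has mean zero given the preceding computation. We set $\zeta_J=0$, extend these vectors by zero, and put $\psi=S^{-1}\sum_j\zeta_j$.

*Step 1: entrywise bounds.* Let $a_j=|D^{-1}f_j|_\infty$, so that $a_0\le2|e|_\infty$. For $j<J$, let $\pi_{vu}$ be the probability that the backward walk from $v$ ends at $u\in C_{j+1}$. By (5.1) and property (i), $\sum_vd_v\pi_{vu}\le4d_u/\theta$. So the conditional mean of the amount added at $u$ has norm at most $4a_jd_u/\theta$. Moreover,
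$$\mathbb E\zeta_j(u)^2\le a_j^2\sum_vd_v^2\pi_{vu}\le8N^4a_j^2d_u/\theta .$$
Since $d_u\ge1$, both $a_{j+1}$ and $|D^{-1}\zeta_j|_\infty$ are at most $N^{O(1)}a_j$.

The forward walks at level $j$ are independent of the values that they read. Minkowski's inequality therefore gives $|x_j|_\infty\le|x_{j+1}|_\infty+2\Gamma_ja_j/\theta$. Together with (4.2), this shows that
$$a_j,\ |x|_\infty,\ |\psi|_\infty\le N^{O(J_0)}|e|_\infty. \tag{5.4}$$
The first part of (5.3) follows.

*Step 2: the forward walks.* By Jensen's inequality and property (iii),
$$\langle x_j',\tilde S_jx_j'\rangle\le\langle x_j,\tilde S_jx_j\rangle\le2\|x\|_*^2. \tag{5.5}$$
The score of a walk from $v$, minus $x_j'(v)$, is the sum of the martingale differences $x_j'(v_{l+1})-\mathbb E[x_j'(v_{l+1})\mid v_l]$, where we condition on the preceding computation. Its variance is at most the expected sum of $(b_a^Tx_j')^2$ along the walk. By (5.1), (4.1) and (5.5),
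$$\|\chi_j\|_{\tilde D_j}^2\le4(\Gamma_j/k_j)\|x\|_*^2 .$$
Applying (4.1) to $\tilde S_j^T$, we find for every $y$ that
$$|\langle y,\tilde S_j\chi_j\rangle|\le4\sqrt{\Gamma_j/k_j}\,\|x\|_*\|y\|_*. \tag{5.6}$$

*Step 3: the backward walks.* Suppose that a walk from $v$ ends at $u$. By Proposition 4.1, $\mathcal E_i(S^{-1}(\mathbf 1_u-\mathbf 1_v))$ is at most the sum of $\rho$ along the walk, for every level $i$. Variances of independent walks add, so
$$\mathcal E_i(S^{-1}\zeta_j)\le\sum_{v\in F_j}\frac{\mathbb Ef_j(v)^2}{\tilde d_v}\cdot\frac{\lambda_v(\rho)}{k_j\kappa_v}.$$
We have $\lambda_v(\rho)\le\kappa_v+\lambda_v((\rho-\tilde\rho)_+)$. By (5.1), the last terms sum to at most $2\eta'm$.

Since $f_j=\tilde S_jx_j'$ on $F_j$, (4.1) and (5.5) give $\sum_v\mathbb Ef_j(v)^2/\tilde d_v\le4\|x\|_*^2$. Each term of this sum is also at most $2N^4a_j^2/\theta$. With (5.4), we obtain
$$\|\psi\|_*\le2\sum_jk_j^{-1/2}\|x\|_*+N^{O(J_0)}\sqrt m(\sqrt\eta+\sqrt{\eta'})|e|_\infty. \tag{5.7}$$

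*Step 4: the errors in the hierarchy.* Let $\Delta_j=\tilde S_j-S_j$. Let $\Delta_j'$ be the Schur complement of $\tilde S_j$ onto $C_{j+1}$, minus $S_{j+1}$.

For vectors $y,z$ on $C_{j+1}$, let $\hat y,\hat z$ be their coharmonic extensions, restricted to $C_j$. Let $\tilde z$ be the extension of $z$ to $C_j$ that is harmonic for $\tilde S_j$. By (4.3) and its analogue for $\tilde S_j$,
$$\langle y,\Delta_j'z\rangle=\langle\hat y,\Delta_j\tilde z\rangle,\qquad\mathcal E_j(\tilde z)=\mathcal E_{j+1}(z)+\langle\hat z-\tilde z,\Delta_j\tilde z\rangle .$$
We have $\|\hat z\|_{C_j}=\|z\|_{C_{j+1}}$ and $|\tilde z|_\infty=|z|_\infty$. The second identity and property (iii) thus give $\|\tilde z\|_{C_j}\le2\|z\|_{C_{j+1}}$. The first identity then yields, for every $y$ on $V$,
$$|\langle y,\Delta_jx_j-\Delta_j'x_{j+1}\rangle|\le3\epsilon\|x\|_*\|y\|_*. \tag{5.8}$$

*Step 5: contraction.* Let $r_j=f_j-S_jx_j$, extended by zero, and let $r_{J+1}=0$. The vector $f_j-\tilde S_jx_j'$ vanishes on $F_j$. On $C_{j+1}$ it equals $r_{j+1}-\zeta_j-\Delta_j'x_{j+1}$. Consequently,
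$$r_j=r_{j+1}-\zeta_j-\tilde S_j\chi_j+\Delta_jx_j-\Delta_j'x_{j+1}.$$
Since $r_0=Se'$, the vector $e''=e'+\psi$ satisfies
$$Se''=\sum_j\big(\Delta_jx_j-\Delta_j'x_{j+1}-\tilde S_j\chi_j\big).$$

Fix $i$, and let $y$ be the coharmonic extension of $e''_{C_i}$. By (4.3), $\mathcal E_j(y)=\mathcal E_{\max\{i,j\}}(e'')$ for all $j$. Thus $\|y\|_*\le\|e''\|_*$. By (5.6) and (5.8),
$$\mathcal E_i(e'')=\langle y,Se''\rangle\le\gamma\|x\|_*\|e''\|_*,\qquad\gamma=3\epsilon(J+1)+4\sum_j\sqrt{\Gamma_j/k_j}.$$
Maximizing over $i$ gives $\|e''\|_*\le\gamma\|x\|_*+\omega|e''|_\infty$.

Our parameters satisfy $\gamma+2\sum_jk_j^{-1/2}\le1/4$. Combining the last estimate with (5.4), (5.7) and $\|x\|_*\le\|e\|_*+\|e'\|_*$ proves (5.3), with $\Lambda=N^{O(J_0)}$.

The initial error satisfies $|e|_\infty\le2N$ by (4.2). Hence $\|e\|_*\le2N\sqrt{3Nm}$, by (4.1) and (4.3). Iterating (5.3) and using $\|e\|_D\le\sqrt N\|e\|_*$ gives (5.2). □

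### 5.3. Computational cost of the algorithm.

The last level of a cycle has expected cost $O(|C_J|k_J\Gamma_J)=O(m\log^6N/N)$, which is $O(m)$. For $j<J$, (5.1) gives
$$\sum_{v\in F_j}\kappa_v\le2|F_j|+2\sum_{a\in G_j}w_a\tilde\rho_a .$$
The sizes $|C_j|$ decrease geometrically. The expected cost of an iteration, including its residual, is therefore
$$O(m+H),\qquad H=\sum_{j<J}(j+1)^4\sum_{a\in G_j}w_a\tilde\rho_a. \tag{5.9}$$
It remains to find estimates with a small deficit and $H=O(m)$. We obtain them by first running the iteration with crude estimates.

*Proof of Theorem 3.1.* Let $q=\lceil8\log_2N\rceil$ and $\eta'=(2\Lambda)^{-2q}$, so that $\log(1/\eta')=O(\log^3N)$. Let $h=\lceil K\log^3N\rceil\ge q$ for a sufficiently large absolute constant $K$, and put $\eta=(2\Lambda)^{-2h}$. These choices are not circular, because $\Lambda$ depends only on $N$.

The hierarchy has expected cost $O(m\log^{O(1)}N)$. We give up if some level has $\sum w_a\ell_a>3m$. Except with probability $(J_0+1)\eta\le1/(3N)$, all levels have properties (i)–(iii), and we assume so.

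The crude estimates $\min\{4,2\ell_a\}$ have deficit zero and $H=O(m\log^5N)$. Draw independent uniform signs for the arcs of the original network, and put
$$f=\sum_a\pm\sqrt{w_a}\,b_a,\qquad\phi=S^{-1}f.$$
Then $|f_v|\le2d_v$. By (5.2), $h$ iterations with the crude estimates give $\tilde\phi$ with
$$\|\phi-\tilde\phi\|_D^2\le64N^4\,4^{-h}m. \tag{5.10}$$
Take $h$ independent copies, and for the arcs of all levels define
$$\tilde\rho_a=\min\Big\{4,\ \frac{48}h\sum_{i=1}^h(b_a^T\tilde\phi_i)^2\Big\}.$$

We first bound the deficit. Since $\mathbb Eff^T=S+S^T$, we have $\mathbb E\phi\phi^T=S^{-1}+S^{-T}$. Thus $b_a^T\phi$ is a linear combination of independent signs with variance $2\rho_a$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality gives $(b_a^T\phi)^2\ge\rho_a$ with probability at least $1/12$. By Chernoff's bound, except with probability $\exp(-h/96)$,
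$$\rho_a\le\frac{24}h\sum_i(b_a^T\phi_i)^2,\qquad\text{and hence}\qquad(\rho_a-\tilde\rho_a)_+\le\frac{48}h\sum_i\big(b_a^T(\phi_i-\tilde\phi_i)\big)^2.$$
At each level, $\sum w_a\rho_a\le6m$, and $\sum w_a\|b_a^Tz\|^2\le8\|z\|_D^2$ for all $z$. Together with (5.10), these bounds give
$$\mathbb E\sum_{a\in G_j}w_a(\rho_a-\tilde\rho_a)_+\le N^{O(1)}\exp(-h/96)\,m. \tag{5.11}$$

Next we bound $H$. Write $S_j=U^{1/2}(I+A)U^{1/2}$, with $U$ positive definite and $A$ skew-symmetric. Then $S_jS_j^{-T}$ is similar to the orthogonal matrix $(I+A)(I-A)^{-1}$. Therefore
$$\mathcal E_j(\phi)=\mathrm{tr}\big(S_j(S_j^{-1}+S_j^{-T})\big)\le2|C_j|.$$
Since $|\phi|_\infty\le2N$, property (iii) gives
$$\sum_{a\in G_j}w_a\,\mathbb E(b_a^T\phi)^2\le8|C_j|+16N^2\eta m.$$
For $j<J$ we have $|C_j|>m/N^3$. With (5.10), it follows that $\mathbb E\sum_{a\in G_j}w_a\tilde\rho_a=O(|C_j|)$. Hence $\mathbb EH=O(m)$.

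Repeat the estimation independently $\lceil\log_2(3N)\rceil$ times, and keep the estimates with the least $H$. By Markov's inequality, they have $H=O(m)$ except with probability $1/(3N)$. By (5.11) and the choice of $K$, all repetitions have deficit at most $\eta'$, except with probability $1/(3N)$. The setup thus succeeds with probability at least $1-1/N$, and its expected cost is $O(m\log^{O(1)}N)$.

After a successful setup, run $q$ iterations for the given right-hand side $f$. By (5.9) their expected cost is $O(m\log N)$. By Cauchy–Schwarz and (5.2),
$$\mathbb E\sum_vd_v\,|y_v^{(q)}-(S^{-1}f)_v|\le\sqrt{Nm}\cdot12N^2\sqrt m\,2^{-q}\le m/N.\qquad\square$$

## 6. Conclusions.

We have shown that, in exact arithmetic and with randomization, a damping factor close to 1 need not raise the cost of each further digit of PageRank. On every directed graph it contributes only an additive term, linear in the number of links and polylogarithmic in $1/(1-\alpha)$. The use of smaller damping factors as preconditioners, proposed in [10], supplies the scaling on which the inner solver depends. Corollary 2.2(iii) gives a guarantee for the extension to general Markov chains suggested there, provided that a bound on the mixing time is known.

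Some practical virtues of the original scheme are lost. Our algorithm reads the entries of $P$ and stores $O(m\log^{O(1)}T)$ numbers. The exponent $c_0$ and the constants produced by the proof are large. We have not implemented the method or analyzed rounding errors.

It remains open whether the setup cost can be reduced to $O(m\log T)$, and whether the same bounds can be obtained deterministically or with $O(m)$ storage.
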